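# Learning to Act Safely with Minimax Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many unsafe trials are needed to learn which actions of an unknown Markov decision process (MDP) are safe with probability one. Suppose there are $S$ states and $A$ actions, all nonzero probabilities are at least $\rho$, and damage can lag its cause by $L$ steps. Castellano, Min, Bazerque and Mallada bounded both the expected detection time and the expected number of unsafe trials, or *exposure*, by $(L+1)SA\rho^{-1}\log(SA+1)$. Learning the support of the kernel is known to remove the factor $L+1$. We show that the minimax exposure is
$$\Theta\!\left(\frac{S}{\rho}\,\big(A+\log A\,\log S\big)\right).$$
It is attained by an algorithm that knows neither $\rho$ nor $L$ and never discards a safe action. The same algorithm has optimal detection time, including the leading constant as $A\to\infty$ and $\rho\to0$. The lower bound holds even for learners that know $\rho$ and may err with probability $1/10$. For a fixed number of actions we also determine the price of the lag: the minimax exposure is of order $S\rho^{-1}\min\{L,\log S\}$.

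**Index Terms.** Markov processes, randomized algorithms, safe learning, sample complexity, lower bounds.

## I. Introduction

A learning system with no model of its environment can discover that an action is dangerous only by trying it. In safety-critical applications these trials are the expensive ones, so they should be counted separately from the others. Castellano, Min, Bazerque and Mallada [1] call their number the *exposure*. They study it for the task of learning the optimal barrier function $B^*$ of an MDP, which marks the state-action pairs from which damage cannot be avoided with probability one. Two approaches to this task are available.

The first is elimination. The Barrier Learner of [1] samples uniformly among the pairs not yet flagged as unsafe. It needs no parameters and never flags a safe pair. The main result of that paper [1, Theorem 7 and Corollary 2] bounds its expected detection time and its expected exposure by
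$$(L+1)\,\frac{SA}{\rho}\,\log(SA+1). \tag{1}$$
The lag $L$ can be as large as $S$.

The second approach learns the support of the kernel. The same authors [2] show that $\rho^{-1}\log(2S^2A/\delta)$ samples from each pair recover the support, and hence $B^*$, with probability $1-\delta$. This removes the lag. However, it requires knowledge of $\rho$, and it pays a logarithmic factor at every unsafe pair.

In a bandit, by contrast, an unsafe machine is discarded after at most $1/\rho$ pulls on average [1, Theorem 1]. We ask how much more it costs when the damage is delayed.

### A. Contributions

We give a Lazy Barrier Learner and prove that its expected exposure is at most
$$\frac{U}{\rho}\left(1+\frac{2H_AH_U}{A}\right),$$
where $U\le SA$ is the number of unsafe pairs and $H_j$ is the $j$-th harmonic number (Theorem 1). In the worst case this improves on support learning by a factor of order $\min\{\log(SA),A/\log A\}$, and on (1) by a further factor $L+1$. When $A$ is large compared with $\log A\log(SA)$, each unsafe pair costs $(1+o(1))/\rho$, as in a bandit.

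We then prove that no learner does better in order (Theorem 2). In particular, the product $\log A\log S$ is unavoidable, and the bandit rate $SA/\rho$ is achievable exactly when $A=\Omega(\log S\log\log S)$.

The same results give the minimax detection time (Corollary 1). They also give the minimax total number of samples for finding the safe states and one safe policy (Corollary 2).

### B. Related work

**Learning with almost sure constraints.** The closest works are [1] and [2]. The problem, the barrier function, the exposure and the layering of unsafe states come from [1]. A lag-free sample size of order $SA\rho^{-1}\log(SA)$ is already contained in [2], so for the detection time our contribution is the sharp constant, attained together with optimal exposure. We know of no better upper bound on the exposure than the one implied by [2], and of no earlier lower bound. Xiong, Du and Huang [3] bound step-wise violations in episodic learning, which is a different access model and criterion.

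**Verification of unknown MDPs.** A lower bound on the nonzero probabilities is a standard assumption in this area [4]–[6]. It is used there to argue that the relevant transitions have been observed with high probability.

**Computing with noisy queries.** Feige, Raghavan, Peleg and Upfal [7] showed that evaluating a threshold function from noisy bits costs a logarithmic number of queries per bit. Gu, Li and Xu [8], [9] sharpened and generalized this. Our Lemma 2 is a version of that fact for one-sided noise. A single threshold accounts only for exposure of order $S\rho^{-1}\log S$. Our construction forces the learner to solve of order $\log A$ such problems in succession on the same states.

**Lazy evaluation.** Keeping one supporting witness and replacing it only when it fails is the idea behind local fixed-point algorithms [10] and watched literals [11]. Choosing the witness at random, so that it rarely has to be replaced, is familiar from dynamic graph algorithms [12]. We use both ideas, along with the classical count of records in a random permutation [13].

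### C. Outline of the paper

Section II proves three facts about bandits. Section III formulates the MDP problem, presents the algorithm, and states the upper and lower bounds with their consequences. Section IV concludes. The two main proofs are in the Appendix.

Logarithms are natural unless a base is shown. We use $H_0=0$ and $H_j\le1+\log j$ for $j\ge1$.

## II. Multi-armed bandits

A player pulls one of $K$ machines at a time and observes a binary damage signal. A machine is unsafe if its damage probability is positive.

### A. Detecting unsafe machines

**Lemma 1.** *If $G_1,\dots,G_m$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities at least $\rho$, then $\mathbb E[\max_iG_i]\le H_m/\rho$.*

*Proof.* Let $Y_i$ be a sum of $G_i$ fresh independent exponential variables of mean one. The $Y_i$ are independent exponentials with rates at least $\rho$, and $\mathbb E[Y_i\mid G_1,\dots,G_m]=G_i$. By Jensen's inequality, $\mathbb E[\max_i G_i]\le\mathbb E[\max_i Y_i]\le H_m/\rho$. ∎

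Thus pulling the machines in turn finds all unsafe ones in expected time at most $KH_K/\rho$. Adaptivity gains almost nothing.

**Proposition 1.** *Let $0<\rho\le1/2$ and $\lambda=-\log(1-\rho)$. Let $T$ be the first time from which a player's estimate of the set of unsafe machines remains correct. For every player there is an instance with damage probabilities in $\{0,\rho\}$ on which*
$$\mathbb E[T]\ge(1-o(1))\,K\log K/\lambda ,$$
*where $o(1)\to0$ as $K\to\infty$, uniformly in $\rho$ and in the player.*

*Proof.* Let $K$ be large. Make each machine unsafe independently with probability $\beta=1/\log K$, and put
$$K_0=(1-2\beta)K,\qquad t=\lfloor K_0\lambda^{-1}\log(\beta^2K)\rfloor .$$
Let $J$ be the set of machines that show no damage in the first $t$ pulls. It contains all safe machines, so Chebyshev's inequality gives $\mathbb P(|J|<K_0)\le1/(\beta K)$.

Given the history, the machines are independent. A machine $a\in J$ that was pulled $N_a$ times is unsafe with conditional probability between $\beta e^{-\lambda N_a}$ and $\beta\le1/2$. Any estimate is therefore correct with conditional probability at most $\exp(-\beta\sum_{a\in J}e^{-\lambda N_a})$. If $|J|\ge K_0$, convexity gives
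$$\sum_{a\in J}e^{-\lambda N_a}\ge |J|e^{-\lambda t/|J|}\ge K_0e^{-\lambda t/K_0}\ge\frac{1-2\beta}{\beta^2}.$$
Hence $\mathbb P(T\le t)\le(\log K+e^2)/K$. The claim follows from $\mathbb E[T]\ge(t+1)\mathbb P(T>t)$ by averaging over instances. ∎

### B. Counting defects

Now place a number of *defects* on the machines, independently and uniformly. When a machine is pulled, each defect on it *fires* independently with probability $\rho<1$. The player observes whether any defect fired. The next lemma says that counting the defects exactly is expensive.

**Lemma 2.** *Let $\mathbb P_j$ be the law of the interaction when there are $j$ defects. For every player that makes at most $Q$ pulls, and every event $F$ determined by its coins and observations,*
$$|\mathbb P_k(F)-\mathbb P_{k-1}(F)|\le\tfrac12\big(k(1-\rho)^{Q/K}\big)^{-1/2}.$$

*Proof.* We may assume that the player is deterministic and makes exactly $Q$ pulls. Number the defects $1,\dots,k$. A *transcript* lists the defects that fire at each pull. It determines the sequence of machines pulled and the number $N_a$ of pulls of each.

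Under $\mathbb P_k$ a transcript has probability $\prod_i\ell_i$. Here $\ell_i$ is the probability that one uniformly placed defect produces the firing pattern of defect $i$ along that fixed sequence of machines. If defect $i$ never fires, then
$$\ell_i=W:=\frac1K\sum_a(1-\rho)^{N_a}\ \ge\ w:=(1-\rho)^{Q/K}$$
by convexity.

Put $\Lambda_i=\mathbb 1\{i\text{ never fires}\}/W$. If a set $I$ of defects is removed, the law of the transcript has density $\prod_{i\in I}\Lambda_i$ with respect to $\mathbb P_k$. Consequently
$$\mathbb E_k[\Lambda_i]=1,\qquad \mathbb E_k[\Lambda_i\Lambda_j]=1\ \ (i\ne j),\qquad \mathbb E_k[\Lambda_i^2]\le1/w .$$
The average $\bar\Lambda$ of the $\Lambda_i$ thus has mean one and variance at most $1/(kw)$. The player does not see the numbering, so $\mathbb P_{k-1}(F)=\mathbb E_k[\bar\Lambda\mathbb 1_F]$. The difference is at most $\frac12\mathbb E_k|\bar\Lambda-1|\le\frac12(kw)^{-1/2}$. ∎

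## III. Assured Reinforcement Learning

### A. Problem formulation and outline

Consider an MDP with state space $\mathcal S$ of size $S\ge2$ and action space $\mathcal A$ of size $A\ge2$. A pair $x=(s,a)$ produces a random outcome $(s',d)$, where $s'$ is the next state and $d\in\{0,1\}$ indicates damage. Rewards play no role here.

The pair $x$ is *safe*, and $B^*(x)=0$, if some policy started at $x$ avoids damage forever with probability one. Otherwise it is *unsafe*, and $B^*(x)=-\infty$. We write $U$ for the number of unsafe pairs.

**Assumption 1.** Each of the probabilities $\mathbb P(s'\mid x)$ and $\mathbb P(d=1\mid x)$ is either zero or at least $\rho>0$.

This is the assumption used in the proof of (1).

For $Z\subseteq\mathcal S$, call an outcome *$Z$-bad* if $d=1$ or $s'\in Z$. Let $p_Z(x)$ be the probability that $x$ produces a $Z$-bad outcome. It is either zero or at least $\rho$. Define the increasing sets
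$$\mathcal U_0=\emptyset,\qquad \mathcal U_l=\{s:\ p_{\mathcal U_{l-1}}(s,a)>0\ \text{ for all }a\}.$$
Following [1], the *lag* is the number of nonempty layers $\mathcal U_l\setminus\mathcal U_{l-1}$. The states of $\mathcal U=\bigcup_l\mathcal U_l$ are called unsafe, and the others safe.

By induction, every policy started in $\mathcal U_l$ risks damage within $l$ steps. Every state outside $\mathcal U$ has an action with $p_{\mathcal U}=0$, and playing such actions avoids damage forever. Hence
$$B^*(x)=-\infty\iff p_{\mathcal U}(x)>0. \tag{2}$$

As in [1], [2], a *learner* has a generative model. It adaptively queries pairs $x_1,x_2,\dots$ and receives an independent outcome for each. It may randomize and it may stop. After $t$ queries it holds an estimate $B^{(t)}$, which is frozen if it stops.

**Definition 1 (Detection time and exposure).**
$$T=\inf\{t:\ B^{(\tau)}=B^*\ \text{for all }\tau\ge t\},\qquad E_\infty=\sum_t\mathbb 1\{B^*(x_t)=-\infty\}.$$

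**Definition 2 (Correctness).** For $1\le L\le\infty$, let $\mathfrak M(S,A,L,\rho)$ be the class of MDPs of these sizes that satisfy Assumption 1 and have lag at most $L$. A learner is *$\delta$-correct* on this class if $\mathbb P(T<\infty)\ge1-\delta$ on each of its members.

This covers learners that converge almost surely ($\delta=0$), as in [1], and learners that stop at a fixed confidence level, as in [2]. We first present and analyze our algorithm, and then turn to lower bounds.

### B. Lazy barrier learning

A state stays above suspicion for as long as one of its actions does. It is therefore enough to sample one action per state heavily and the others at a slower rate.

The algorithm keeps a set $Z$ of states proved unsafe and, for each pair $x$, the list of outcomes observed at $x$. At every moment its estimate is
$$B(x)=\begin{cases}-\infty&\text{if the list of }x\text{ contains a }Z\text{-bad outcome},\\ 0&\text{otherwise.}\end{cases}$$
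We let $B^{(t)}$ be this estimate just before query $t+1$, or at termination. An implementation needs only the length and the distinct entries of each list.

> **Algorithm 1: `test`$(x,n)$**
>
> 1. While $B(x)=0$ and the list of $x$ has fewer than $n$ entries, query $x$ and append the outcome.
> 2. Return *pass* if $B(x)=0$, and *fail* otherwise.

> **Algorithm 2: Lazy Barrier Learner**
>
> Start with empty lists, $Z=\emptyset$ and $\kappa=\lceil A/H_A\rceil$. For each state, draw once an independent uniformly random order of its actions.
>
> For rounds $n=1,2,\dots$:
>
> 1. *Propagation.* Go through the states in a fixed order and *visit* each $s\notin Z$. A visit calls `test`$((s,a),n)$ on the actions of $s$, in their random order, until one passes. If none passes, it adds $s$ to $Z$. Repeat this scan until a complete scan leaves $Z$ unchanged.
> 2. *Sweep.* Call `test`$(x,\lfloor n/\kappa\rfloor)$ for every pair $x$.
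> 3. Stop if $Z=\mathcal S$.

### C. Performance analysis of the Lazy Barrier Learner

**Theorem 1.** *Run Algorithm 2 on an MDP in $\mathfrak M(S,A,L,\rho)$ with $U$ unsafe pairs, and let $m=\min\{U,A^{L+2}\}$. Almost surely no safe pair is ever flagged. Moreover,*
$$\mathbb E[E_\infty]\le\frac U\rho\left(1+\frac{2H_AH_m}{A}\right), \tag{3}$$
$$\mathbb E[T]\le\frac{SA}{\rho}\,\big(1+c_AH_U\big),\qquad c_A:=1+\frac1{H_A}+\frac{2H_A}{A}<3.2 . \tag{4}$$

*Proof sketch.* The full proof is in Appendix A. Once $p_Z(x)>0$, the pair $x$ behaves like an unsafe machine and costs at most $1/\rho$ further queries on average. The difficulty lies in the queries made before then. We show that the evolution of $Z$ does not depend on the random orders. An action is then sampled heavily, while $p_Z=0$, only if it outlives all actions that precede it in the order. The expected number of such actions is at most $H_A$ per state, and each costs at most $H_m/\rho$. ∎

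Since $U\le SA$ and $\log^2A=O(A)$, inequality (3) gives
$$\mathbb E[E_\infty]=O\!\left(\frac S\rho\Big(A+\min\{L\log^2A,\ \log A\log S\}\Big)\right). \tag{5}$$

**Remark 1.** A finer analysis of the Barrier Learner of [1] could not give (5). Take a deterministic chain in which every action at state $l>1$ leads to $l-1$, and every action at state $1$ causes damage. That algorithm flags nothing above state $l$ until it has flagged all actions of $l$. The last of these takes $(S-l)A+1$ draws on average. Its expected exposure therefore exceeds $AS(S-1)/2$, although $\rho=1$.

### D. Lower bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S,A\ge2$, $1\le L\le\infty$, $0<\rho\le1/2$ and $0\le\delta\le1/10$. Every learner that is $\delta$-correct on $\mathfrak M=\mathfrak M(S,A,L,\rho)$ satisfies*
$$\sup_{\mathfrak M}\mathbb E[E_\infty]\ge(1-2\delta)\frac{SA}\rho, \tag{6}$$
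$$\sup_{\mathfrak M}\mathbb E[E_\infty]\ge c\,\frac S\rho\,\min\{L,\ \log A\log S\}. \tag{7}$$
*The learner may know all the parameters. Both bounds remain valid if it only has to decide correctly whether every state is unsafe.*

*Proof sketch.* The full proof is in Appendix B. For (7), a constant fraction of the states is divided into regions that hide defects. The remaining states form a monotone circuit that counts the defects.

Unsafety spreads in about $\log_2A$ phases. In each phase one region is short of a single defect, and the identity of that region decides which half of the remaining actions matters in the next phase. By Lemma 2, the learner needs of order $S\rho^{-1}\log S$ queries to identify it. With constant probability, half of these queries go to actions that do not matter afterwards.

Because the circuit is monotone, defects from later phases could overturn an earlier decision. We prevent this by giving the short region no further active defects. This uses up only one region per phase. ∎

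**Corollary 1 (Minimax rates).** *Let $\rho\le1/2$ and $\delta\le1/10$. Let $\mathcal E^*$ and $\mathcal T^*$ be the infima, over $\delta$-correct learners, of the worst-case values of $\mathbb E[E_\infty]$ and $\mathbb E[T]$ on $\mathfrak M(S,A,L,\rho)$.*

1. *If $L\ge\log A\log S$, and in particular if the lag is unrestricted, then*
$$\mathcal E^*=\Theta\!\left(\frac S\rho\,(A+\log A\log S)\right).$$
2. *For fixed $A$ and every $L$, $\ \mathcal E^*=\Theta(S\rho^{-1}\min\{L,\log S\})$.*
3. *If $\delta=0$ and $\log A\log(SA)=o(A)$, then $\mathcal E^*=(1+o(1))SA/\rho$.*
4. *For every $L$ and all large $SA$, $\ \mathcal T^*=\Theta(SA\rho^{-1}\log(SA))$. As $A\to\infty$ and $\rho\to0$, $\ \mathcal T^*=(1+o(1))SA\rho^{-1}\log(SA)$.*

*Algorithm 2 attains all four rates.*

*Proof.* Items 1–3 combine (3), (5), (6) and (7). The upper bounds in item 4 follow from (4) and $c_A\to1$.

For the lower bounds in item 4, let every action leave the state unchanged. Such an MDP has lag at most one, and a pair is unsafe exactly when its damage probability is positive. Apply Proposition 1 with $K=SA$, noting that $\lambda\le2\rho$ and that $\lambda/\rho\to1$ as $\rho\to0$. ∎

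### E. Stopping with a safe policy

When $\rho$ is known, the algorithm can be stopped at a prescribed confidence level.

**Corollary 2 (Sample-complexity bound).** *Let $\rho\le1/2$, $0<\delta\le1/10$ and $n_\delta=\lceil\rho^{-1}\log(SA/\delta)\rceil$.*

1. *Stopped after round $\kappa n_\delta$, Algorithm 2 returns $B^*$ with probability at least $1-\delta$. Its exposure obeys (3), whatever the value of $\delta$.*
2. *Run without sweeps and stopped after round $n_\delta$, it finds $\mathcal U$ and a safe action at every safe state, with probability at least $1-\delta$. Its expected total number of queries is*
$$O\!\left(\frac S\rho\Big(A+\log A\log S+\log\frac1\delta\Big)\right).$$
*This order is minimax optimal for that task on $\mathfrak M(S,A,\infty,\rho)$.*

*Proof.* The variable $\theta$ of Appendix A satisfies $\mathbb P(\theta>n_\delta)\le SA(1-\rho)^{n_\delta}\le\delta$. Item 1 follows because $B=B^*$ after round $\kappa\theta$.

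Claims 1 and 2 and the proof of (3) remain valid without sweeps. If $\theta\le n_\delta$, Claim 2 shows that no unsafe pair can pass in the last scan of round $n_\delta$. So every state outside $Z$ has a passing action that is safe, and $Z=\mathcal U$. At most one safe action per state is ever queried. The expected number of queries therefore exceeds (3) by at most $Sn_\delta$.

Theorem 2 shows that the first two terms are necessary. For the third, take the MDP in which all transitions are self-loops, action $1$ is harmless, and all other actions always cause damage. Fix a state $s$. Let $N$ count the queries to $(s,1)$, and let $F$ be the event that the learner stops and declares $s$ safe. Then $\mathbb P(F)\ge1-\delta$.

If $(s,1)$ is given damage probability $\rho$ instead, $F$ must have probability at most $\delta$. A change of measure and Jensen's inequality give
$$\delta\ge\mathbb E\big[\mathbb 1_F(1-\rho)^N\big]\ge(1-\delta)\exp\!\Big(-\frac{2\rho\,\mathbb E[N]}{1-\delta}\Big).$$
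Hence $\mathbb E[N]=\Omega(\rho^{-1}\log(1/\delta))$. Summing over $s$ finishes the proof. ∎

## IV. Conclusions

With a generative model, the worst-case exposure needed to learn all feasible policies has two parts. One is the bandit cost $SA/\rho$. The other, $S\rho^{-1}\log A\log S$, is the cost of delayed damage. A single parameter-free algorithm attains this rate together with the optimal detection time, so the two criteria do not conflict in the minimax sense.

When $A$ grows and the lag is restricted to $L<\log A\log S$, the bounds (5)–(7) may differ by a factor $O(\log^2A)$. We leave that range open. We also made no attempt to optimize the constant in (7).

## Appendix

### A. Proof of Theorem 1

Give each pair an infinite *tape* of independent outcomes, and let its $j$-th query return the $j$-th entry. The tapes are independent of each other and of the random orders. We discard the null event that some tape contains an outcome of probability zero. If the algorithm stops, we regard it as continuing with rounds that make no queries.

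As long as $Z\subseteq\mathcal U$, every flagged pair is unsafe by (2). A state enters $Z$ only when all its actions are flagged, and then it lies in $\mathcal U$. By induction, $Z\subseteq\mathcal U$ at all times and no safe pair is flagged. The rest of the proof has three steps.

#### 1) Evolution of the set $Z$

**Claim 1.** *The sequence of visits, together with the values of $n$ and $Z$ at each visit, is a function of the tapes alone.*

*Proof.* During round $n$ no list is longer than $n$. So in that round `test`$(x,n)$ passes exactly when the first $n$ entries of the tape of $x$ contain no $Z$-bad outcome. Whether a visit adds its state to $Z$ therefore depends only on $n$, $Z$ and the tapes. The claim follows by induction on the visits. ∎

For an unsafe pair $x$, let $l(x)\le L+1$ be the least $l\geq 1$ with $p_{\mathcal U_{l-1}}(x)>0$. We define the *witnesses* of $x$, and a deterministic set $\mathcal C(x)$ of unsafe pairs, by recursion on $l(x)$.

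- If $l(x)=1$, a witness is an outcome with $d=1$, and $\mathcal C(x)=\{x\}$.
- If $l(x)>1$, fix a state $w(x)\in\mathcal U_{l(x)-1}$ with $\mathbb P(w(x)\mid x)>0$. A witness is an outcome with $s'=w(x)$. Every action $a'$ satisfies $l(w(x),a')<l(x)$, so we may put $\mathcal C(x)=\{x\}\cup\bigcup_{a'}\mathcal C(w(x),a')$.

Let $G_x$ be the position of the first witness on the tape of $x$. The $G_x$ are independent geometric variables with success probabilities at least $\rho$.

**Claim 2.** *If $n\ge\max_{x'\in\mathcal C(x)}G_{x'}$, then at the end of the propagation step of round $n$ the witnesses of $x$ are $Z$-bad.*

*Proof.* Use induction on $l(x)$. The case $l(x)=1$ is immediate. Otherwise, the induction hypothesis shows that each action of $w(x)$ has a $Z$-bad outcome among its first $n$ tape entries. In the last scan $Z$ does not change, and every state outside $Z$ has an action that passes. Hence $w(x)\in Z$. ∎

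Let $U_s$ be the number of unsafe actions at $s$, and let $\mathcal C_s$ be the union of the sets $\mathcal C(s,a)$ over these actions. Then $|\mathcal C_s|\le U$, and also $|\mathcal C_s|\le A+A^2+\dots+A^{L+1}\le A^{L+2}$. Put
$$\theta_s=\max_{x\in\mathcal C_s}G_x,\qquad\theta=\max_{x\text{ unsafe}}G_x,$$
with $\max\emptyset=0$. Lemma 1 gives
$$\mathbb E[\theta_s]\le H_m/\rho,\qquad\mathbb E[\theta]\le H_U/\rho. \tag{8}$$

#### 2) Expected exposure

Call a query to an unsafe pair $x$ *timely* if $p_Z(x)>0$ when it is made, and *premature* otherwise.

*Timely queries.* Given the past, a timely query returns a $Z$-bad outcome with probability at least $\rho$. After such an outcome the pair is never queried again. So each unsafe pair receives at most $1/\rho$ timely queries in expectation, for a total of at most $U/\rho$.

*Premature queries in sweeps.* By Claim 2, premature queries at state $s$ occur only in rounds $n\le\theta_s$. Sweeps in these rounds read only tape positions up to $\theta_s/\kappa$. They therefore make at most $U_s\theta_s/\kappa\le U_s\theta_sH_A/A$ premature queries at $s$.

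*Premature queries in visits.* Fix a state $s$ and condition on all the tapes. This fixes $\theta_s$, and by Claim 1 it fixes the values $(n,Z)$ at the successive visits to $s$. The order of the actions of $s$ is still uniform.

Let $f(a)$ be the index of the first visit to $s$ at which the first $n$ tape entries of $(s,a)$ contain a $Z$-bad outcome, with $f(a)=\infty$ if there is none. The function $f$ is determined by the tapes. Since $n$ and $Z$ only grow, action $a$ would fail at visit $j$ exactly when $f(a)\le j$. Safe actions have $f(a)=\infty$.

Suppose that $(s,a)$ receives a premature query during visit $j$. Then $p_Z(s,a)=0$, so its tape has no $Z$-bad entry and $f(a)>j$. Every action $a'$ preceding $a$ in the random order has failed during this visit, so $f(a')\le j$. Thus $a$ is a *record*: its value of $f$ strictly exceeds that of all its predecessors.

Rank the actions by nonincreasing $f$, breaking ties deterministically with safe actions first. The action of rank $r$ can be a record only if it precedes those of ranks $1,\dots,r-1$ in the random order. This has probability $1/r$. The unsafe actions occupy the last $U_s$ ranks, so the conditional expected number of unsafe records is at most
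$$\sum_{r=A-U_s+1}^{A}\frac1r\le\frac{U_sH_A}{A}.$$
Each record receives at most $\theta_s$ premature queries. So, given the tapes, visits make at most $U_s\theta_sH_A/A$ premature queries at $s$ in expectation.

Adding the three contributions and using (8),
$$\mathbb E[E_\infty]\le\frac U\rho+\frac{2H_A}{A}\sum_sU_s\,\mathbb E[\theta_s]\le\frac U\rho\left(1+\frac{2H_AH_m}A\right).$$

#### 3) Expected detection time

If $U=0$ then $T=0$, so assume $U\ge1$. After the propagation step of round $\kappa\theta$, all witnesses are $Z$-bad by Claim 2. The sweep of that round extends the list of every pair until it is flagged or has at least $\theta$ entries. Afterwards $B=B^*$.

It remains to count the queries to safe pairs up to that point. A safe action always passes. So visits to a state test only one of its safe actions, the first in the order, and this action has at most $\kappa\theta$ queries. Every other safe action has at most $\theta$. The total is at most
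$$S(\kappa+A-1)\,\theta\le SA\,(1+1/H_A)\,\theta .$$
Take expectations, add (3), and use $m\le U\le SA$. This gives (4). Finally, $c_A$ decreases in $A$ and $c_2=19/6<3.2$. ∎

### B. Proof of Theorem 2

We may assume that the learner has finite expected exposure on every MDP in $\mathfrak M$. Call an MDP *doomed* if all its states are unsafe. In a doomed MDP every query counts as exposure, so the learner stops almost surely.

Let $\mathsf{Acc}$ be the event that the learner stops and declares every state unsafe. The only consequences of correctness that we use are
$$\mathbb P(\mathsf{Acc})\ge1-\delta\ \text{ on doomed members of }\mathfrak M,\qquad \mathbb P(\mathsf{Acc})\le\delta\ \text{ on the other members}. \tag{9}$$
Step 1 proves (6), and Steps 2–5 prove (7).

#### 1) The bandit term

In $\mathcal M_0$, let every pair be a self-loop with damage probability $\rho$. Let $\mathcal M_x$ be the same MDP, except that the pair $x$ never causes damage. All these MDPs have lag at most one, and only $\mathcal M_0$ is doomed.

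A finite history without damage at $x$ is at least as likely under $\mathcal M_x$ as under $\mathcal M_0$. So under $\mathcal M_0$ the event that $\mathsf{Acc}$ occurs with no damage seen at $x$ has probability at most $\delta$. By (9), damage is seen at $x$ with probability at least $1-2\delta$. This probability is at most $\rho$ times the expected number of queries to $x$. Summing over $x$ gives (6).

#### 2) Construction of a gadget

Fix integers $h\ge1$ and $k$, and put $q=16h$ and $K=k^6$. Assume
$$2^h\le A,\qquad k\ge\max\{10^8,\ 2q^{h+1}\}. \tag{10}$$
Fix a surjection $\sigma:\mathcal A\to\{0,1\}^h$, and write $\preceq$ for "is a prefix of".

*Probes and types.* The gadget has $q$ *regions*, numbered $1,\dots,q$. Each consists of $K$ states called *probes*, divided into $k^5$ *blocks* of size $k$.

A *type* is a sequence $v$ of distinct regions, of length $0\le|v|\le h$. Let $\phi(v)$ be the binary string of the parities of its entries. For $|v|\geq 1$, let $v^-$ be $v$ without its last entry. A *family* is a pair $(v,i)$, where $v$ is a type and $i\notin v$ is a region. There are at most $2q^{h+1}\le k$ families, and at most as many types.

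*The circuit.* One further state $z_\emptyset$ loops to itself and always causes damage. No other state causes damage.

Regard $z_\emptyset$ and the probes as Boolean inputs. Let $u_i$ be the number of blocks of region $i$ that contain a true probe. For types $v$ and strings $\omega$, define
$$z_v=z_{v^-}\wedge\bigwedge_{i\notin v}\big[u_i\ge|v|\,k\big]\qquad(1\le|v|\le h),$$
$$y=\bigvee_{|v|=h}\Big(z_v\wedge\bigwedge_{i\notin v}\big[u_i\ge(h+1)k\big]\Big),$$
$$g_\omega=y\vee\bigvee_{v:\ \phi(v)\not\preceq\omega}z_v\qquad(\omega\in\{0,1\}^h).$$

We compute these functions with two-input AND and OR gates. A balanced OR tree handles each block. For the thresholds we use the theorem of Ajtai, Komlós and Szemerédi [14]: $N$ inputs can be sorted by a comparator network of depth $O(\log N)$ with $O(N\log N)$ comparators. On bits, a comparator is one AND gate and one OR gate. Sorting the $k^5$ block values of region $i$ yields all its thresholds $[u_i\ge r]$, $1\le r\le k^5$.

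With balanced trees, the three displayed formulas need $O(k^2)$ further gates and further depth $O(h\log q+\log k)=O(\log k)$. In total the circuit has $O(hK)$ gates and depth $\Delta=O(\log k)$.

Each gate becomes a state. At an AND gate, one action leads to the first input and all other actions lead to the second. At an OR gate, every action leads to each of the two inputs with probability $1/2$.

For a set $X$ of circuit inputs, call a gate *true on $X$* if it evaluates to true when exactly the inputs in $X$ are true. Induction on depth gives
$$X\subseteq\mathcal U_l\ \Longrightarrow\ \text{every gate that is true on }X\text{ lies in }\mathcal U_{l+\Delta}. \tag{11}$$

*Defects.* Let $\Sigma$ be a set of families, called *short*. A family $(v,i)$ has $k-1$ defects if it is short, and $k$ otherwise. They are placed independently and uniformly on the probes of region $i$, and are said to have type $v$.

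When action $a$ is taken at a probe, each defect on it whose type satisfies $\phi(v)\preceq\sigma(a)$ fires independently with probability $\rho$. If none fires, the next state is $g_{\sigma(a)}$. Otherwise it is $z_v$, where $v$ is the first type, in a fixed order, that has a firing defect.

The placement is *regular* if no block holds two defects. There are at most $k^2$ defects, so for every $\Sigma$,
$$\mathbb P(\text{not regular})\le\tbinom{k^2}{2}k^{-5}\le0.01. \tag{12}$$
For a regular placement all nonzero probabilities lie in $\{\rho,\frac12,1-\rho,1\}$, so Assumption 1 holds.

*The hidden path.* For each type $v$ with $|v|<h$, draw a region $\nu(v)\notin v$ uniformly and independently. Put
$$\Sigma_\nu=\{(v,\nu(v)):|v|<h\},\qquad v_0=\emptyset,\qquad v_{j+1}=(v_j,\nu(v_j))\quad(0\le j<h).$$

#### 3) Safe and unsafe states of the gadget

**Claim 3.** *Suppose that the placement is regular.*

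*(a) If $\Sigma=\Sigma_\nu$, the gadget is doomed.*

*(b) If $\Sigma=\Sigma_\nu\cup\{(v_h,i^*)\}$ for some $i^*\notin v_h$, the gadget has a safe state.*

*In both cases the lag is at most $(h+3)(\Delta+1)$.*

*Proof.* For $0\le j\le h+1$, let $X_j$ consist of $z_\emptyset$ and the probes that carry a defect of one of the types $v_0,\dots,v_{j-1}$.

First, $z_{v_j}$ is true on $X_j$ for $j\le h$. Indeed, if $1\le r\le j$ and $i\notin v_r$, then none of the families $(v_0,i),\dots,(v_{r-1},i)$ is short. By regularity $u_i\ge rk$. It follows that $g_\omega$ is also true on $X_j$ whenever $\phi(v_j)\not\preceq\omega$.

Consider a probe with a defect of type $v_j$. An action with $\phi(v_j)\preceq\sigma(a)$ can lead to $z_{v_j}$. Every other action leads to a gate $g_{\sigma(a)}$ that is true on $X_j$. By (11), $X_j\subseteq\mathcal U_l$ implies $X_{j+1}\subseteq\mathcal U_{l+\Delta+1}$. Since $X_0\subseteq\mathcal U_1$, in both cases
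$$X:=X_{h+1}\subseteq\mathcal U_{1+(h+1)(\Delta+1)}.$$

In case (a), every region $i\notin v_h$ has $u_i=(h+1)k$ on $X$. So $y$ and all $g_\omega$ are true on $X$. Every action $a$ at a probe can lead to $g_{\sigma(a)}$, so all probes lie in $\mathcal U_{1+(h+2)(\Delta+1)}$. All gates are true when all inputs are, so (11) places them in $\mathcal U_{(h+3)(\Delta+1)}$.

In case (b), evaluate the circuit on $X$. For $j<h$, the region $\nu(v_j)$ is an entry of $v_{j+1},\dots,v_h$, so it holds no defects of those types. Hence
$$u_{\nu(v_j)}=(j+1)k-1 .$$
This makes $z_{(v_j,i)}$ false for every $i\notin v_j$ other than $\nu(v_j)$. Consequently $z_v$ is false for every type $v$ other than $v_0,\dots,v_h$. Also $u_{i^*}=(h+1)k-1$, so $y$ is false, and therefore $g_{\phi(v_h)}$ is false.

Let $Y$ be the nonempty set consisting of the false gates and the probes outside $X$. Each state of $Y$ has an action that stays in $Y$ and causes no damage:

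- A false AND gate has a false input.
- A false OR gate has two false inputs.
- At a probe outside $X$, an action with $\sigma(a)=\phi(v_h)$ leads either to $g_{\phi(v_h)}$ or to some $z_v$ with $v$ off the hidden path.

So every state of $Y$ is safe. By (11), all other states lie in $\mathcal U_{(h+2)(\Delta+1)}$. ∎

Hence there is an absolute constant $C_0\ge1$ such that the gadgets of Claim 3 have
$$S_0\le C_0hK\ \text{ states},\qquad\text{lag}\le C_0h\log k. \tag{13}$$

#### 4) Expected number of queries to one gadget

Assume that $S_0\le S$ and $C_0h\log k\le L$. Complete the gadget to $S$ states by a fixed, disjoint, doomed MDP that satisfies Assumption 1 and has lag at most $L$. Write $\mathbb P_\Sigma$ for the joint law of the placement and the learner's run when the set of short families is $\Sigma$. Write $\mathbb P$ for the mixture of the laws $\mathbb P_{\Sigma_\nu}$ over $\nu$. Put
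$$Q=\left\lfloor\frac{K\log k}{4\rho}\right\rfloor .$$

A query $(s,a)$ is *relevant* to the family $(v,i)$ if $s$ is a probe of region $i$ and $\phi(v)\preceq\sigma(a)$. A family *opens* at its $Q$-th relevant query.

**Claim 4.** *Let $f\notin\Sigma$ be a family. Let $F$ be an event determined by the run up to the opening of $f$, or by the whole run if $f$ never opens. Then $|\mathbb P_\Sigma(F)-\mathbb P_{\Sigma\cup\{f\}}(F)|\le0.01$.*

*Proof.* Fix all randomness except the positions and firings of the defects of $f$. The run then depends on these defects only through one bit per relevant query, namely whether any of them fires. Up to the opening of $f$, it therefore defines a player in the sense of Section II-B, with $K$ machines and at most $Q$ pulls.

Since $1-\rho\ge e^{-2\rho}$ for $\rho\le1/2$, we have $(1-\rho)^{Q/K}\ge k^{-1/2}$. Lemma 2 bounds the difference by $\frac12k^{-1/4}\le0.01$. Now average over the fixed randomness. ∎

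A type $v$ *matures* when $h$ of its families have opened. A single query opens at most one family of a given type.

**Claim 5.** *$\mathbb P(v_h\text{ matures})\ge0.76$.*

*Proof.* Fix $\nu$. By (9), (12) and Claim 3(a), $\mathbb P_{\Sigma_\nu}(\mathsf{Acc})\ge0.89$.

For each of the $15h$ regions $i\notin v_h$, let $F_i$ be the event that $\mathsf{Acc}$ occurs and $(v_h,i)$ never opens. By (9), (12) and Claim 3(b), $F_i$ has probability at most $0.11$ when $(v_h,i)$ is also made short. Claim 4 gives $\mathbb P_{\Sigma_\nu}(F_i)\le0.12$.

If $\mathsf{Acc}$ occurs and $v_h$ does not mature, then at least $14h$ of the events $F_i$ occur. By Markov's inequality this has probability at most $0.12\cdot15/14<0.13$. Subtracting from $0.89$ proves the claim. ∎

Let $O_v$ be the set of the first $h$ regions $i$ for which $(v,i)$ opens, or the set of all such regions if there are fewer than $h$.

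Suppose that $|v|=j<h$ and that $v$ matures. By that time the learner has made at least $hQ$ probe queries with $\phi(v)\preceq\sigma(a)$. Let $b_v$ be the majority value of bit $j+1$ of $\sigma(a)$ among all such queries made so far, with ties resolved as $0$. For $i\notin v$ define
$$F_{v,i}=\{i\notin O_v\}\cap\{v\text{ never matures, or }i\not\equiv b_v\ (\mathrm{mod}\ 2)\}.$$

**Claim 6.** *For each $0\le j<h$, $\ \mathbb P(F_{v_j,\nu(v_j)})\ge0.39$.*

*Proof.* The event $F_{v,i}$ satisfies the hypothesis of Claim 4 for the family $(v,i)$. Indeed, when that family opens, either $i\in O_v$ and the event fails, or $v$ has already matured and $b_v$ is known.

Fix a type $v$ of length $j$. Condition on the values of $\nu$ at all other types, and suppose they give $v_j=v$. These values fix the set $\Sigma^0$ of short families of the other types. They leave $\nu(v)$ uniform on the $q-j\ge15h$ regions outside $v$.

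On every run, $F_{v,i}$ fails for at most $h+q/2=9h$ of these regions. So the average of $\mathbb P_{\Sigma^0}(F_{v,i})$ over $i\notin v$ is at least $0.4$. By Claim 4, the conditional probability of $F_{v,\nu(v)}$ is
$$\frac1{q-j}\sum_{i\notin v}\mathbb P_{\Sigma^0\cup\{(v,i)\}}(F_{v,i})\ge0.39 .$$
Averaging over the conditioning and over $v$ proves the claim. ∎

Let $W_j$ be the event that $F_{v_j,\nu(v_j)}$ occurs, $v_h$ matures, and the placement is regular. By Claims 5 and 6 and by (12),
$$\mathbb P(W_j)\ge0.39-0.24-0.01>1/8 .$$

A query relevant to $(v_h,i)$ is also relevant to $(v_j,i)$. So on $W_j$ the type $v_j$ matures, and $b_{v_j}$ differs from the parity of $\nu(v_j)$. That parity is bit $j+1$ of $\phi(v_h)$. Hence on $W_j$ there are at least $hQ/2$ probe queries for which $\sigma(a)$ first differs from $\phi(v_h)$ at position $j+1$.

These sets of queries are disjoint for different $j$. If $N$ is the number of queries to the gadget, then
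$$\mathbb E[N\mid\text{regular}]\ \ge\ \mathbb E[N\,\mathbb 1\{\text{regular}\}]\ \ge\ \frac{hQ}{2}\sum_{j=0}^{h-1}\mathbb P(W_j)\ \ge\ \frac{h^2Q}{16}. \tag{14}$$

#### 5) Choice of parameters

Let $R=\min\{L,\log A\log S\}$ and $\varepsilon=\min\{1/32,\,1/(2C_0)\}$. Let $C_1$ be a large absolute constant. If $R\le C_1A$, then (7) follows from (6). Otherwise set
$$h=\lfloor\log_2A\rfloor,\qquad k=\lceil\exp(\varepsilon R/h)\rceil .$$

We have $\varepsilon R/h\ge\varepsilon C_12^h/h$, whereas $\log(2q^{h+1})=O(h\log(2h))$. So if $C_1$ is large enough, then for every $h\geq 1$ condition (10) holds, $k\ge C_0$, and $\log k\le2\varepsilon R/h$.

The assumptions of Step 4 now follow. First, $C_0h\log k\le2C_0\varepsilon R\le L$. Second, $h\ge\frac12\log A$ gives $\log k\le4\varepsilon\log S\le\frac18\log S$. By (13),
$$S_0\le C_0hk^6\le k^8\le S .$$

Form an MDP from $\lfloor S/S_0\rfloor$ disjoint gadgets. Draw each gadget independently, with its own $\nu$ and short set $\Sigma_\nu$, conditioned on regularity. Make the leftover states self-loops that always cause damage. By Claim 3, every MDP obtained in this way is a doomed member of $\mathfrak M$.

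Apply (14) to each gadget, conditionally on all the others. Since $Q\ge K\log k/(8\rho)$, the expected exposure, averaged over these MDPs, is at least
$$\frac{S}{2C_0hK}\cdot\frac{h^2}{16}\cdot\frac{K\log k}{8\rho}=\frac{S\,h\log k}{256\,C_0\,\rho}\ \ge\ \frac{\varepsilon}{256\,C_0}\cdot\frac{SR}{\rho}.$$
This proves (7). ∎
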